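# Strong Gaussian Approximation for Functional Data with Dependent Scores: Optimal Rates up to Logarithms

Claude

*Autonomous unpublished manuscript*

*Confidence bands for dense functional data are often justified by assuming that partial sums of the principal component scores stay close to those of independent normal variables. We determine how far this assumption holds when the scores are only uncorrelated. For $n$ iid curves whose scores have bounded $p$th moments, $p\ge4$, the first $\kappa\le n$ scores can be coupled with independent normal variables so that each has error of order $(\sqrt\kappa+n^{1/p})\log^4n$. For independent bounded vectors, the same method gives a single coupling with polylogarithmic error in each direction, whatever the dimension and the covariances. Independent curves that are $\beta$-Hölder in $p$th mean, with $p>2$ and $\beta>1/p$, then admit a uniform strong approximation at the rate $n^{\max(1/p,\,1/2-\beta)}\log^5n$. In the worst case, these rates are optimal up to logarithms. An application to local linear confidence bands is given.*

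**Keywords** Confidence band; Functional data; Karhunen–Loève scores; Martingale embedding; Strong approximation.

**Mathematics Subject Classification** primary 60F17; secondary 62G15, 62R10.

## 1. Introduction

Simultaneous confidence bands for the mean of densely observed curves were developed by Degras (2011), Cao et al. (2012) and Song et al. (2014); see Berger et al. (2023) for optimal rates. The second and third of these papers rest on a strong approximation, stated as Assumption (A5) in Song et al. (2014). It requires the partial sums of every principal component score to stay within order $n^\rho$, $\rho<1/2$, of a Gaussian random walk, with independent walks for different scores.

Those papers derive the assumption from moment conditions when there are finitely many scores or when the scores are iid. The Karhunen–Loève expansion, however, only makes the scores uncorrelated. Approximating them one at a time produces normal variables that need not be independent, or even jointly normal.

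Existing strong approximations do not settle the matter. Komlós et al. (1975, 1976) obtained the optimal scalar rates, which are $\log n$ for bounded variables and $n^{1/p}$ under $p$ moments. Einmahl (1989), Zaitsev (1998) and Karmakar and Wu (2020) treat vectors, with constants that are unspecified or grow like a high power of the dimension. Götze and Zaitsev (2011) transfer such bounds to Hilbert space. The right dependence on the dimension is known for a single sum in Euclidean norm (Zhai, 2018; Bonis, 2020; Eldan et al., 2020). Its extension to the whole path by Mies and Steland (2023) has an error of order at least $n^{1/4}$. General results for function spaces, such as Dehling (1983) and Berthet and Mason (2006), remain far from the scalar rate. Central limit theorems over rectangles (Chernozhukov et al., 2026) allow very high dimensions, but do not couple the vectors.

In this paper, we show that the cost of dependence among $\kappa$ scores is an additive term $\sqrt\kappa$, up to logarithms. This gives the exact critical exponent in Assumption (A5). With infinitely many scores the assumption can fail, even for bounded analytic curves. The curves themselves can nevertheless be approximated uniformly at the scalar rate $n^{1/p}$, up to logarithms, once they are as regular in $p$th mean as Brownian motion. This follows from a bound for independent bounded vectors that does not involve the dimension.

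We borrow from Eldan et al. (2020) the idea of embedding the summands in martingales and replacing the random diffusion matrix of their sum by its mean. They bound the error in trace. Our main step bounds it in each direction. This allows the time index to be absorbed into the vector, through a dyadic factorization familiar from discrepancy theory (Matoušek et al., 2020). For unbounded scores we also run the martingales at independent random speeds.

Section 2 states the main results, and Sec. 3 describes the coupling and decomposes its error. Section 4 gives applications. All proofs are in the Appendix.

## 2. Model and Main Results

The dense functional data model is
$$Y_{ij}=m(j/N)+\eta_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le N.\tag{2.1}$$
The centered curves $\eta_i$ have covariance function $G$ and Karhunen–Loève expansion $\eta_i=\sum_k\xi_{ik}\phi_k$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, and $\|X\|_p=(E|X|^p)^{1/p}$. Throughout, $n\ge3$. A *coupling* is a probability space, which may depend on $n$, carrying a copy of the data together with the stated Gaussian variables.

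For a coupling of the scores with iid $N(0,1)$ variables $Z_{ik}$, let
$$D_k=\max_{t\le n}\Big|\sum_{i\le t}(\xi_{ik}-Z_{ik})\Big|.$$
Assumption (A5) of Song et al. (2014) asks of the scores that
$$\max_{k\le\kappa}P(D_k>C_1n^\rho)\le C_2n^{-\gamma}\tag{2.2}$$
for some $\rho<1/2$, $\gamma>1$ and constants $C_1,C_2$. We use the following conditions separately.

(C1) *The sequences $(\xi_{ik})_{k\ge1}$, $1\le i\le n$, are iid. Their entries are uncorrelated, with mean $0$, variance $1$ and $\|\xi_{ik}\|_p\le\mu$, where $p\ge4$.*

(C2) *The processes $\eta_i$ are independent, centered and continuous. For some $p>2$ and $\beta\in(1/p,1]$, and all $i,x,x'$,*
$$\|\eta_i(x)\|_p\le\mu,\qquad\|\eta_i(x)-\eta_i(x')\|_p\le\mu|x-x'|^\beta.$$

The first result concerns arbitrary bounded vectors.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$ with $|X_i|\le M$. There is a coupling with independent centered Gaussian vectors $Z_i$, with $\operatorname{cov}Z_i=\operatorname{cov}X_i$, such that for every unit vector $\theta$ and every $y\ge\log n$,*
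$$P\Big\{\max_{t\le n}\Big|\sum_{i\le t}\langle\theta,X_i-Z_i\rangle\Big|>CMy^2\log^{3/2}n\Big\}\le e^{-y}.$$
*The constant $C$ is absolute.*

**Theorem 2.** *Under Assumption (C1), for each $\kappa\le n$ there is a coupling with iid $N(0,1)$ variables $Z_{ik}$ such that for all $k\le\kappa$, $y>0$ and $\gamma>0$,*
$$P\{D_k>C(\sqrt\kappa+y)\log^4n\}\le C(ny^{-p}+n^{-\gamma}),$$
*where $C$ depends only on $p,\mu,\gamma$.*

**Theorem 3.** *Under Assumption (C2), let $\nu=\max(1/p,\,1/2-\beta)$. There is a coupling with independent continuous centered Gaussian processes $\zeta_i$, where $\zeta_i$ has the covariance of $\eta_i$, such that*
$$\Delta_n=\max_{t\le n}\Big\|\sum_{i\le t}(\eta_i-\zeta_i)\Big\|_\infty\quad\text{satisfies}\quad\|\Delta_n\|_p\le C\mu n^\nu\log^5n.$$
*The constant $C$ depends only on $p,\beta$.*

The next theorem gives matching lower bounds, for laws that do not depend on $n$.

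**Theorem 4.** *(i) There are pairwise independent symmetric scores with values $\pm1$, and constants $c,\kappa_0>0$, with the following property. For $\kappa_0\le\kappa\le n$ and every coupling, with probability at least $1-e^{-c\kappa}$, at least $c\kappa$ of $D_1,\dots,D_\kappa$ exceed $c\sqrt\kappa$.*

*(ii) For each $p>2$ and $\beta\in(1/p,1]$, there are iid curves satisfying (C2), and $c>0$, such that $P(\Delta_n>cn^\nu/\log^2n)\to1$ for every sequence of couplings.*

**Remark 1.** Applied to the coordinate directions, Theorem 1 bounds the Euclidean error of the whole path by $M\sqrt d$ times a power of $\log(nd)$. Theorem 4(i) shows that the factor $M\sqrt d$ cannot be improved in general. We do not determine the best powers of the logarithms.

**Remark 2.** Combine the scores of Theorem 4(i) with $\phi_k(x)=2^{-k}\sqrt2\cos(\pi kx)$. The curves are bounded and analytic, yet (2.2) with $\kappa=\infty$ fails for every $\rho<1/2$. Thus the iid condition of Song et al. (2014) cannot be relaxed even to identically distributed, pairwise independent scores.

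**Corollary 1.** *Let $p>4$, $0<a\le1$, $\kappa=\lfloor n^a\rfloor$ and $0<\rho<1/2$. If $\rho>\max(a/2,2/p)$, then every law satisfying (C1) admits couplings for which (2.2) holds with some $\gamma>1$. If $\rho<\max(a/2,2/p)$, then some law satisfying (C1) admits no such couplings.*

## 3. Decomposition

We first write each summand as a martingale that moves at unit speed until it stops. Its lifetime is controlled by the length of the summand, regardless of the dimension.

**Proposition 1.** *A centered square integrable vector $X\in\mathbb R^d$ can be realized as $X=\int_0^\infty f(s)\,dB(s)$. Here $B$ is a scalar Brownian motion, $f$ is progressively measurable, and $|f(s)|\le1(s<\tau)$ with $\tau=\int_0^\infty|f|^2ds$. For $r\ge1$ and each coordinate $k$,*
$$\|\tau\|_r\le r\|X\|_{2r}^2,\qquad\Big\|\int_0^\infty f_k^2\,ds\Big\|_r\le r\|X_k\|_{2r}^2.\tag{3.1}$$

Next we encode all partial sums in one sum. Let $L=1+\lfloor\log_2n\rfloor$, and index coordinates by the dyadic blocks of integers of lengths $1,2,\dots,2^{L-1}$ that meet $\{1,\dots,n\}$. Let $v_i$ be $L^{-1/2}$ times the indicator of the $L$ blocks containing $i$. Let $w_t$ be $L^{1/2}$ times the indicator of the blocks in the binary partition of $\{1,\dots,t\}$. Then
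$$|v_i|=1,\qquad|w_t|\le L,\qquad\langle w_t,v_i\rangle=1(i\le t).\tag{3.2}$$

Suppose that $X_i=\int_0^\infty a_i(u)\,dB_i(u)$ are square integrable stochastic integrals on independent filtered spaces, with scalar Brownian motions $B_i$. Let $T(u)$ be a deterministic measurable family of symmetric positive definite matrices. Put
$$b_i(u)=v_i\otimes T(u)^{-1}a_i(u),\qquad A(u)=\sum_ib_i(u)b_i(u)^T,\qquad\bar A(u)=EA(u).$$

**Proposition 2.** *There are independent centered Gaussian vectors $Z_i$, with $\operatorname{cov}Z_i=\operatorname{cov}X_i$, and a standard vector Brownian motion $W$, such that for all $t$ and $\theta$,*
$$\sum_{i\le t}\langle\theta,X_i-Z_i\rangle=\int_0^\infty\big\langle(A^{1/2}-\bar A^{1/2})z,\,dW\big\rangle,\qquad z(u)=w_t\otimes T(u)\theta.\tag{3.3}$$

It remains to control the integrand. The next inequality reduces it to sums of independent terms.

**Proposition 3.** *Let $A,\bar A$ be positive semidefinite matrices with operator norms at most $\sqrt\Lambda$, where $\Lambda\ge1$. Let $z$ be a vector and $\psi=\psi_\lambda=(\bar A+\lambda I)^{-1}z$. Split $A=A_1+A_2$ and $\bar A=\bar A_1+\bar A_2$ into positive semidefinite parts, which may depend measurably on $\lambda$. Then*
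$$|(A^{1/2}-\bar A^{1/2})z|\le2|z|+\int_1^\Lambda\Big\{|(A_1-\bar A_1)\psi|+(\lambda\psi^TA_2\psi)^{1/2}+|\bar A_2\psi|\Big\}\frac{d\lambda}{\sqrt\lambda}.\tag{3.4}$$

We show that each term in braces decays like $\lambda^{-1/2}$, so that the integral costs only a logarithm. Theorem 1 uses $A_2=\bar A_2=0$. In Theorem 2, $A_2$ collects the large summands.

## 4. Applications

Weak convergence is enough to justify one band based on all subjects. A strong approximation also justifies bands over many short runs of consecutive subjects, as used to monitor a production process. Let
$$\hat m_{r,t}(x)=\frac1{t-r}\sum_{r<i\le t}\sum_{j=1}^N\omega_j(x)Y_{ij},\qquad0\le r<t\le n,$$
where $\omega_j(x)$ are the local linear weights with bandwidth $h$. The estimator of Song et al. (2014) is $\hat m_{0,n}$.

(C3) *In (2.1), $m\in C^2[0,1]$, $\sigma$ is bounded, and the curves are iid with $\min_xG(x,x)>0$. The errors are iid, centered, independent of the curves, and have a finite $p$th moment. The kernel is a symmetric Lipschitz density with support $[-1,1]$. Also $h\ge1/n$, $Nh\to\infty$ and $nh^4\log n\to0$.*

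Let $G_n$ be the covariance function of $\sum_j\omega_j(x)Y_{1j}$, and let $\zeta_i$ be iid centered Gaussian processes with this covariance. For a minimal run length $n_0\le n$ and $\alpha\in(0,1)$, let $Q_{n,1-\alpha}$ be the $(1-\alpha)$ quantile of
$$\max_{t-r\ge n_0}\ \sup_x\ \{(t-r)G_n(x,x)\}^{-1/2}\Big|\sum_{r<i\le t}\zeta_i(x)\Big|.\tag{4.1}$$
As in Corollary 1 of Song et al. (2014), the bands use the true covariance.

**Corollary 2.** *Under Assumptions (C2) and (C3), put $\mu_n=1+(Nh^{1+2\beta})^{-1/2}$. If $n_0/(\mu_n^2n^{2\nu}\log^{11}n)\to\infty$, then with probability tending to $1-\alpha$ the bands*
$$\hat m_{r,t}(x)\pm G_n(x,x)^{1/2}Q_{n,1-\alpha}(t-r)^{-1/2}$$
*contain $m(x)$ for all $x\in[0,1]$ and all $t-r\ge n_0$.*

If $\beta\ge1/2$ and $Nh^2\ge1$, runs of length $n^{2/p}\log^{12}n$ therefore suffice.

Theorem 1 also applies to the joint distribution function of a fixed number of scores, or of any random vector.

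**Corollary 3.** *Let $V_1,\dots,V_n$ be iid in $\mathbb R^d$ with distribution function $F$. There is a coupling with iid centered Gaussian fields $\zeta_i$ of covariance $F(x\wedge x')-F(x)F(x')$ such that, for every $\gamma>0$, with probability at least $1-n^{-\gamma}$,*
$$\max_{t\le n}\sup_x\Big|\sum_{i\le t}\{1(V_i\le x)-F(x)-\zeta_i(x)\}\Big|\le C(d,\gamma)\log^{d+7/2}n.$$

Polylogarithmic bounds are classical for $d=1$ (Komlós et al., 1975), and for the uniform law with $d=2$ and $t=n$ (Tusnády, 1977). For $d\ge3$, the bounds of Massart (1989) and Rio (1994) are powers of $n$.

## Appendix

We write $\ell=\log n$, so that $\ell>1$ and $L\le3\ell$. Constants $c,C$ may change from line to line and depend only on the parameters allowed in the statement being proved. A coupling of some of the variables is extended to the others by drawing them from their conditional laws.

### A.1. Preliminaries

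**Lemma A.1.** *[Pinelis (1994), Theorem 4.1] Let $F_i$ be independent elements of a separable Hilbert space with $|F_i|\le b$. For $q\ge2$,*
$$\Big\|\sum_i(F_i-EF_i)\Big\|_q\le C\Big\{\Big(q\sum_iE|F_i|^2\Big)^{1/2}+qb\Big\}.$$
*In particular, $\|\sum_iF_i\|_q\le C(\sum_iEF_i+qb)$ for real nonnegative $F_i$.*

**Lemma A.2.** *[Revuz and Yor (1999), IV.3.16] A continuous $L^2$-bounded martingale $\mathcal M$ starting at zero satisfies, for $q,v>0$,*
$$P\{|\mathcal M_\infty|>(2qv)^{1/2},\ \langle\mathcal M\rangle_\infty\le v\}\le2e^{-q}.$$

**Lemma A.3.** *For independent centered vectors $y_i\in\mathbb R^J$ and $p\ge2$,*
$$\Big\|\max_{t,k}\Big|\sum_{i\le t}y_{ik}\Big|\Big\|_p\le C_p\log(2J)\Big\{\max_k\Big(\sum_iEy_{ik}^2\Big)^{1/2}+\Big(\sum_{i,k}E|y_{ik}|^p\Big)^{1/p}\Big\}.$$

*Proof.* The bound for the first moment at $t=n$ follows from Lemma 8 of Chernozhukov et al. (2015). The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives the $p$th moment, and Doob's inequality gives the maximum over $t$. □

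### A.2. Proofs of Propositions 1–3

*Proof of Proposition 1.* Realize $X$ as a measurable function of $B^0(1)$, where $B^0$ is a scalar Brownian motion. Itô's representation theorem gives $X=\int_0^1H\,dB^0$ with $H$ predictable and $\mathbb R^d$-valued. Put $\mathcal M=\int|H|\,dB^0$ and $\tau=\langle\mathcal M\rangle_1$. Then $X=\int_0^1(H/|H|)\,d\mathcal M$, where $0/0=0$.

On an enlarged space, let $B$ be the Dambis–Dubins–Schwarz Brownian motion of $\mathcal M$. For $s<\tau$, let $f(s)$ be the value of $H/|H|$ at time $\inf\{u:\langle\mathcal M\rangle_u>s\}$, and let $f(s)=0$ otherwise. The time-change formula (Revuz and Yor, 1999, V.1.5 and V.1.7) gives $X=\int f\,dB$ and $\int|f|^2ds=\tau$.

For every stopping time $S$ of the new filtration $(\mathcal G_s)$,
$$E\Big(\int_S^\infty|f|^2ds\,\Big|\,\mathcal G_S\Big)=E(|X|^2\mid\mathcal G_S)-|E(X\mid\mathcal G_S)|^2\le E(|X|^2\mid\mathcal G_S).$$
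The Garsia–Neveu lemma (Dellacherie and Meyer, 1982, VI.99) states that a continuous adapted increasing process $\mathcal A$ with $\mathcal A_0=0$ and $E(\mathcal A_\infty-\mathcal A_S\mid\mathcal G_S)\le E(Y\mid\mathcal G_S)$ for all $S$ satisfies $\|\mathcal A_\infty\|_r\le r\|Y\|_r$. This proves the first bound in (3.1). The same argument applies to each coordinate. □

*Proof of Proposition 2.* On the product space, $\mathbf B=(B_1,\dots,B_n)^T$ is a Brownian motion. Let $\mathbf b$ be the matrix with columns $b_i$, so that $A=\mathbf b\mathbf b^T$. Let $\Pi$ be the projection onto the range of $A$, and let $+$ denote the pseudoinverse. With an independent Brownian motion $W'$, define
$$dW=(A^{1/2})^+\mathbf b\,d\mathbf B+(I-\Pi)\,dW'.$$
Its covariation rate is $\Pi+(I-\Pi)=I$, so $W$ is a Brownian motion by Lévy's theorem. Since $\Pi\mathbf b=\mathbf b$ and $A^{1/2}(I-\Pi)=0$,
$$\sum_iv_i\otimes X_i=\int_0^\infty(I\otimes T)A^{1/2}\,dW.$$

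The vector $\int_0^\infty(I\otimes T)\bar A^{1/2}dW$ has a deterministic integrand. It is therefore centered Gaussian, with covariance
$$\sum_iv_iv_i^T\otimes\int_0^\infty Ea_ia_i^T\,du=\sum_iv_iv_i^T\otimes\operatorname{cov}X_i.$$
The $v_i$ are linearly independent by (3.2). Hence this vector is almost surely of the form $\sum_iv_i\otimes Z_i$ for unique $Z_i$, and these have the required joint law. Subtracting the two integrals and taking the inner product with $w_t\otimes\theta$ gives (3.3). □

*Proof of Proposition 3.* The identity $\sqrt x=\pi^{-1}\int_0^\infty x(x+\lambda)^{-1}\lambda^{-1/2}d\lambda$ gives $A^{1/2}-\bar A^{1/2}=\pi^{-1}\int_0^\infty R_\lambda\lambda^{-1/2}d\lambda$, where
$$R_\lambda=A(A+\lambda I)^{-1}-\bar A(\bar A+\lambda I)^{-1}=\lambda(A+\lambda I)^{-1}(A-\bar A)(\bar A+\lambda I)^{-1}.$$
The first form is a difference of positive semidefinite matrices, so $\|R_\lambda\|_{\rm op}\le\min(1,\sqrt\Lambda/\lambda)$. The ranges $\lambda<1$ and $\lambda>\Lambda$ thus contribute at most $2|z|/\pi$ each.

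In the remaining range, use the second form. Since $\|\lambda(A+\lambda I)^{-1}\|_{\rm op}\le1$, the parts $A_1-\bar A_1$ and $\bar A_2$ give the first and third terms of (3.4). Finally, $A_2\preceq A$ implies
$$\|(A+\lambda I)^{-1}A_2^{1/2}\|_{\rm op}^2\le\|A(A+\lambda I)^{-2}\|_{\rm op}\le1/\lambda,$$
which gives the second term. □

### A.3. Proof of Theorem 1

By scaling, take $M=1$, and put $q=4y$. Apply Proposition 1 independently to each $X_i$, and Proposition 2 with $a_i=f_i$ and $T=I$. This coupling does not depend on $\theta$ or $y$. We have $|b_i|\le1$, so $A$ and $\bar A$ have norms at most $n$. Fix $t$, and note that $|z|\le L$.

For fixed $u$ and $\lambda\ge1$, the vectors $F_i=\langle b_i,\psi\rangle b_i$ are independent and sum to $A\psi$. They satisfy
$$|F_i|\le L/\lambda,\qquad\sum_iE|F_i|^2\le\psi^T\bar A\psi=z^T\bar A(\bar A+\lambda I)^{-2}z\le L^2/\lambda.$$
Lemma A.1 and Proposition 3, with $\Lambda=n^2$ and $A_2=\bar A_2=0$, yield
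$$\big\|\{A(u)^{1/2}-\bar A(u)^{1/2}\}z\big\|_q\le2L+CL\int_1^{n^2}\Big(\sqrt{q/\lambda}+q/\lambda\Big)\frac{d\lambda}{\sqrt\lambda}\le Cq\ell^{3/2}.\tag{A.1}$$

By (3.1), $\|\tau_i\|_r\le r$ for all $r\ge1$, so $P(\tau_i>u)\le e^{-u/e}$ for $u\ge e$. Put $u_0=eq$. Outside an event of probability $ne^{-q}$, we have $A(u)=0$ for all $u>u_0$. The quadratic variation of (3.3) after time $u_0$ is then
$$\int_{u_0}^\infty z^T\bar Az\,du\le L^2\sum_i\int_{u_0}^\infty P(\tau_i>u)\,du\le CL^2.$$

By (A.1) and Minkowski's inequality, the square root of the quadratic variation up to $u_0$ has $L^q$ norm at most $Cq^{3/2}\ell^{3/2}$. It exceeds $e$ times this bound with probability at most $e^{-q}$.

Lemma A.2 and a union bound over $t$ now bound all the errors (3.3) by $Cq^2\ell^{3/2}$, except with probability $4ne^{-q}\le e^{-y}$. □

### A.4. Proof of Theorem 2

We may assume $y\ge n^{1/p}$. Apply Proposition 1 to $X_i=(\xi_{i1},\dots,\xi_{i\kappa})^T$, using iid copies of one embedding. Put $\tau_{ik}=\int f_{ik}^2\,ds$. Then
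$$E\tau_i=\kappa,\qquad\|\tau_i\|_2\le2\mu^2\kappa,\qquad\|\tau_{ik}\|_{p/2}\le C.\tag{A.2}$$

*Step 1: random speeds.* Let $U_i$ be iid with density $g(x)=e^{-|x|/\ell}/(2\ell)$, independent of the embeddings and known at time zero. Put $R_i=e^{U_i}$ and
$$a_i(u)=R_i^{1/2}f_i(R_iu).$$
Then $X_i$ is the integral of $a_i$ against the Brownian motion $R_i^{-1/2}B_i(R_iu)$, and $\int a_{ik}^2du=\tau_{ik}$. With $\Phi(s)=Ef_1(s)f_1(s)^T$, a change of variables gives
$$\Sigma(u):=Ea_1(u)a_1(u)^T=u^{-1}\int_0^\infty\Phi(s)\,g(\log s-\log u)\,ds.$$

We have $\int_0^\infty\Phi\,ds=I$ and $\|\Phi(s)\|_{\rm op}\le\min(1,E\tau_1^2/s^2)$. The integral of $\Phi$ over $[1/4,\,4E\tau_1^2]$ is therefore at least $I/2$. On this interval $|\log s|\le C\ell$, by (A.2) and $\kappa\le n$. Hence
$$\Sigma(u)\succeq c\,u^{-1}g(\log u)\,I.\tag{A.3}$$

Apply Proposition 2 with $T=\Sigma^{1/2}$. This defines the coupling, which does not depend on $k,y,\gamma$. The vectors $c_i=T^{-1}a_i$ satisfy $Ec_ic_i^T=I$. Thus
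$$\bar A=K\otimes I,\qquad K=\sum_iv_iv_i^T,\qquad\|K\|_{\rm op}\le n.$$

*Step 2: size of the summands.* Write $s=R_iu$. By (A.3),
$$|b_i(u)|^2=|c_i(u)|^2\le C\ell\,s\,e^{|\log s|/\ell}e^{|U_i|/\ell}\,1(s<\tau_i)\le H_i:=C\ell(1+\tau_i)^{1+1/\ell}e^{|U_i|/\ell}.$$
Here $P(e^{|U_i|/\ell}>x)=1/x$ for $x\ge1$.

Fix $k$. Let $\Omega$ be the event that, for all $i$,
$$\tau_{ik}\le y^2,\qquad\tau_i\le n^{\gamma+2},\qquad e^{|U_i|/\ell}\le n^{\gamma+1}.$$
By (A.2), $P(\Omega^c)\le Cny^{-p}+2n^{-\gamma}$. Choose $\Lambda=n^{C}\ge n^2$ so large that on $\Omega$ we have $\|A(u)\|_{\rm op}\le\sum_iH_i\le\sqrt\Lambda$ for all $u$.

If $\tau_i\le\Lambda$, then $(1+\tau_i)^{1/\ell}\le C$, and integration over $U_i$ gives
$$E\{\min(H_i,\Lambda)\mid f_i\}\le C\ell(1+\tau_i)(1+\log\Lambda)\le C\ell^2(1+\tau_i).$$
The final bound is trivial if $\tau_i>\Lambda$. By the Cauchy–Schwarz inequality, (A.2) and $p\ge4$,
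$$E\{\tau_{ik}\min(H_i,\Lambda)\}\le C\ell^2\kappa.\tag{A.4}$$

*Step 3: the three terms of (3.4).* Fix $t$ and $\lambda\in[1,\Lambda]$, and take $\theta=e_k$, the $k$th coordinate vector. Write $|\cdot|_*$ for the norm of $L^2(du)$. Since $\int\Sigma\,du=I$, we have $|z|_*\le L$. Moreover,
$$\psi=\chi\otimes Te_k,\qquad\chi=(K+\lambda I)^{-1}w_t,\qquad\langle b_i,\psi\rangle=s_ia_{ik},$$
where the deterministic numbers $s_i=\langle v_i,\chi\rangle$ satisfy
$$|s_i|\le L/\lambda,\qquad\sum_is_i^2=\chi^TK\chi\le L^2/\lambda.$$
Let $J_i=1(H_i\le\lambda,\ \tau_{ik}\le y^2)$. Take $A_1=\sum_iJ_ib_ib_i^T$, $A_2=A-A_1$ and $\bar A_j=EA_j$. This splitting only serves to bound a quadratic variation, so it need not be adapted.

For the first term, the functions $F_i=J_is_ia_{ik}b_i$ are independent elements of $L^2(du)$. They satisfy $|F_i|_*^2\le J_is_i^2\tau_{ik}H_i\le L^2y^2/\lambda$. By (A.4), $\sum_iE|F_i|_*^2\le CL^2\ell^2\kappa/\lambda$. With $q=(\gamma+2)\ell$, Lemma A.1 gives
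$$\big\|\,|(A_1-\bar A_1)\psi|_*\big\|_q\le C\lambda^{-1/2}\ell^{5/2}(\sqrt\kappa+y).\tag{A.5}$$

For the second term, on $\Omega$ we have
$$\int_0^\infty\lambda\psi^TA_2\psi\,du=S_\lambda:=\lambda\sum_is_i^2\tau_{ik}1(H_i>\lambda,\ \tau_{ik}\le y^2).$$
The summands of $S_\lambda$ are independent, nonnegative and at most $L^2y^2/\lambda$. By (A.4), $ES_\lambda\le CL^2\ell^2\kappa/\lambda$. Lemma A.1 shows that $\|S_\lambda^{1/2}\|_q$ also obeys the bound (A.5).

For the third term, $\bar A_2=K\otimes\Sigma_2$, where $\Sigma_2=E(1-J_1)c_1c_1^T\preceq I$. Hence
$$|\Sigma_2Te_k|^2\le(Te_k)^T\Sigma_2Te_k=E(1-J_1)a_{1k}^2.$$
Also $|K\chi|^2\le L^2\min(1,n/\lambda)$. Integrating over $u$ and using (A.2) and (A.4), we obtain
$$|\bar A_2\psi|_*^2\le CL^2\min(1,n/\lambda)\,(\ell^2\kappa/\lambda+y^{2-p})\le CL^2(\ell^2\kappa+y^2)/\lambda,$$
because $ny^{-p}\le1$. This term obeys (A.5) as well.

*Step 4: conclusion.* Apply Minkowski's inequality to (3.4) and use $\log\Lambda\le C\ell$. On $\Omega$, the square root of the quadratic variation of (3.3) is bounded by a random variable whose $L^q$ norm is at most $C\ell^{7/2}(\sqrt\kappa+y)$. Markov's inequality, Lemma A.2 and a union bound over $t$ give
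$$P\{D_k>C\ell^4(\sqrt\kappa+y)\}\le P(\Omega^c)+3ne^{-q}\le C(ny^{-p}+n^{-\gamma}).\qquad\square$$

### A.5. Proof of Theorem 3

By scaling, take $\mu=1$. The Faber–Schauder coefficients $c_{jk}(g)$ of a continuous function $g$ are $g(0)$ and $g(1)$ at level $j=0$, and
$$c_{jk}(g)=g\Big(\frac{2k-1}{2^j}\Big)-\frac12g\Big(\frac{2k-2}{2^j}\Big)-\frac12g\Big(\frac{2k}{2^j}\Big),\qquad1\le k\le2^{j-1},$$
at level $j\ge1$. They satisfy $\|g\|_\infty\le\sum_j\max_k|c_{jk}(g)|$. Put $y_{ijk}=2^{j\beta}c_{jk}(\eta_i)$, so that $\|y_{ijk}\|_p\le1$, and let
$$M_j=n^{1/p}\min(2^j,n)^{1/2-1/p}.$$

Let $E_{ij}=\{\sum_ky_{ijk}^2\le M_j^2\}$ if $2^j\le n$, and $E_{ij}=\emptyset$ otherwise. Let $y'_{ijk}$ be $y_{ijk}1_{E_{ij}}$ minus its mean, and put $y''=y-y'$. Minkowski's and Markov's inequalities give $P(E_{ij}^c)\le C\min(2^j/n,1)$. By Hölder's inequality,
$$\sum_iE(y''_{ijk})^2\le CM_j^2.\tag{A.6}$$

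The vector $X_i=(y'_{ijk}/M_j)_{2^j\le n,\,k}$ has length at most $2\sqrt L$. Theorem 1 provides Gaussian counterparts $z'_{ijk}$ of the $y'_{ijk}$. Integrating its tail bound gives moments of order $\max(p,\ell)$. Each level involved has at most $2n$ coefficients, so
$$\Big\|\max_{t,k}\Big|\sum_{i\le t}(y'_{ijk}-z'_{ijk})\Big|\Big\|_p\le CM_j\ell^4,\qquad2^j\le n.$$

Extend the coupling so that the arrays $(z'_i,z''_i)$ are independent over $i$, centered Gaussian, and have the covariances of $(y'_i,y''_i)$. The Schauder series with coefficients $2^{-j\beta}(z'_{ijk}+z''_{ijk})$ converges uniformly almost surely, since $\sum_j2^{-j\beta}\sqrt{j+1}<\infty$. Its sum $\zeta_i$ is Gaussian with the covariance of $\eta_i$.

By Lemma A.3 and (A.6), the maximal partial sums of $y''$ and of $z''$ at level $j$ have $L^p$ norms at most $C(j+1)\{M_j+(n2^j)^{1/p}\}$. Consequently,
$$\|\Delta_n\|_p\le C\ell^4\sum_{2^j\le n}2^{-j\beta}M_j+C\sum_{j\ge0}(j+1)2^{-j\beta}\{M_j+(n2^j)^{1/p}\}.$$
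We have $2^{-j\beta}M_j\le n^\nu$ for all $j$, with geometric decay once $2^j>n$. Since $\beta>1/p$, the right side is at most $Cn^\nu\ell^5$. □

### A.6. Proof of Theorem 4

(i) Let $r_0,r_1,\dots$ be iid symmetric signs. For $k=\sum_jk_j2^j\ge1$ in binary notation, take the Walsh function $\xi_k=\prod_jr_j^{k_j}$. These scores are symmetric and pairwise independent. Let $d\le\kappa$ be the largest integer of the form $2^j-1$, so that $d\ge\kappa/2$. The vector $(\xi_1,\dots,\xi_d)$ takes only $d+1$ values.

Put $t=\lceil\delta d\rceil$ for a small absolute constant $\delta>0$. Suppose that at most $t$ indices $k\le d$ satisfy $|\sum_{i\le t}(\xi_{ik}-Z_{ik})|>\sqrt t/2$. Then the standard normal vector $t^{-1/2}\sum_{i\le t}(Z_{ik})_{k\le d}$ lies within distance $\sqrt d/2$ of a subspace spanned by $t$ of the $d+1$ values and $t$ coordinate vectors.

For small $\delta$ and large $d$, there are at most $\binom{d+1}{t}^2\le e^{d/64}$ such subspaces, each of dimension at most $d/2$. For each of them, the probability of being that close is at most $P(\chi^2_{\lceil d/2\rceil}\le d/4)\le e^{-d/32}$. The supposed event therefore has probability at most $e^{-d/64}$, whatever the coupling.

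(ii) Suppose first that $\nu=1/2-\beta$. Choose disjoint intervals $I_{jk}\subset[0,1]$, for $j\ge1$ and $1\le k<2^j$, of lengths $h_j=2^{-j}/(2j^2)$. Let $\varphi_{jk}$ be the tent of height one on $I_{jk}$. With the scores of part (i), set
$$\eta=\sum_{j,k}h_j^\beta\xi_k\varphi_{jk}.$$
The paths are bounded by one and have $\beta$-Hölder constant at most four. At the midpoints of the level $j$ intervals, $h_j^{-\beta}\eta$ equals $(\xi_k)_{k<2^j}$, and its Gaussian counterpart is standard normal. Apply part (i) with $n/2<2^j\le n$. With probability tending to one,
$$\Delta_n\ge ch_j^\beta2^{j/2}\ge cn^{1/2-\beta}/\ell^2.$$

Suppose now that $\nu=1/p$. Take $\eta(x)\equiv\xi$, with $\xi$ symmetric and $P(|\xi|>y)\sim y^{-p}\log^{-2}y$. Then $E|\xi|^p<\infty$ and $nP(|\xi|>n^{1/p}/\ell)\to\infty$. The Gaussian summands have maximum $O_P(\sqrt\ell)$. The claim follows from $2\Delta_n\ge\max_i\|\eta_i-\zeta_i\|_\infty$. □

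### A.7. Proofs of the Corollaries

*Proof of Corollary 1.* If $\rho>\max(a/2,2/p)$, apply Theorem 2 with $y=n^\rho/\ell^4$ and $\gamma=2$. The probability is at most $C(n^{1-p\rho}\ell^{4p}+n^{-2})$, and $p\rho-1>1$.

If $\rho<a/2$, Theorem 4(i) keeps the left side of (2.2) bounded away from zero.

If $\rho<2/p$, take independent standardized scores with tails of order $y^{-p'}$, where $p<p'<2/\rho$. Then $P(\max_i|\xi_{i1}|>3C_1n^\rho)\ge c/n$, while $P(\max_i|Z_{i1}|>C_1n^\rho)=o(1/n)$. Since $2D_1\ge\max_i|\xi_{i1}-Z_{i1}|$, (2.2) fails. □

*Proof of Corollary 2.* The weights $\omega_j(x)$ reproduce linear functions and vanish for $|j/N-x|>h$. Since $Nh\to\infty$, the rescaled local design matrix has a uniformly bounded inverse for large $n$ (Song et al., 2014, Lemma A.2). The kernel is Lipschitz, so
$$|\omega_j(x)|\le\frac C{Nh},\qquad|\omega_j(x)-\omega_j(x')|\le\frac{C|x-x'|}{Nh^2}.$$
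In particular, the smoothing bias is $O(h^2)$ uniformly in $x$.

Let $\tilde\eta_i(x)=\sum_j\omega_j(x)\{Y_{ij}-m(j/N)\}$. Assumption (C2), and the Marcinkiewicz–Zygmund inequality for the errors, give
$$\|\tilde\eta_i(x)-\eta_i(x)\|_p\le C\{h^\beta+(Nh)^{-1/2}\}=C\mu_nh^\beta.$$
For $|x-x'|\le h$, they likewise give $\|\tilde\eta_i(x)-\tilde\eta_i(x')\|_p\le C\mu_nh^\beta|x-x'|/h$. Thus $\tilde\eta_i$ satisfies (C2) with constant $C\mu_n$, and $G_n(x,x)\to G(x,x)$ uniformly.

By Theorem 3, the maximal standardized deviation of the $\hat m_{r,t}$ from $m$ differs from a copy of (4.1) by
$$O(\sqrt n\,h^2)+O_P(n_0^{-1/2}\mu_nn^\nu\ell^5)=o_P(\ell^{-1/2}).$$
Since $\mu_n\le Cn$, Dudley's entropy bound shows that (4.1) has mean $O(\sqrt\ell)$. The absolute supremum $S$ of a separable centered Gaussian process with unit variances satisfies $\sup_yP(|S-y|\le\epsilon)\le4\epsilon(ES+1)$ (Chernozhukov et al., 2014, Corollary 2.1). The coverage statement follows. □

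*Proof of Corollary 3.* Every random vector can be represented by applying its marginal quantile functions to a vector with uniform marginals. We may therefore assume that the marginals are uniform on $[0,1]$.

With the vectors of (3.2), let $X_i$ be $\bigotimes_{j=1}^dv_{\lceil nV_{ij}\rceil}$ minus its mean, so that $|X_i|\le2$. For a grid point $x=(t_1,\dots,t_d)/n$ with $1\le t_j\le n$, put $\theta_x=\bigotimes_jw_{t_j}$. Then
$$|\theta_x|\le L^d,\qquad\langle\theta_x,X_i\rangle=1(V_i\le x)-F(x).$$
Theorem 1 with $y=(d+\gamma+1)\ell$ gives the asserted bound on the grid, except with probability $n^{-\gamma-1}$. Extend the Gaussian grid values to independent fields $\zeta_i$.

Rounding $x$ up to the grid changes its orthant only within $d$ of the $dn$ grid slabs, each of probability $1/n$. Except with probability $n^{-\gamma-1}$, every slab contains at most $C\ell$ observations. The centered empirical sums then change by at most $C\ell$.

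The changes in the Gaussian sums have variance at most $d$, and their index set has $\epsilon$-covering numbers polynomial in $n/\epsilon$. Dudley's bound and Gaussian concentration bound them all by $C\sqrt\ell$, except with probability $n^{-\gamma-1}$. Since $n\ge3$, the three exceptional probabilities sum to at most $n^{-\gamma}$. □
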